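# Monotone, translation-equivariant median solvers with one state per agent: The cost of symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Implicit-Explicit median solver of J. G. Lee stores one real number per agent, needs no initialization, and reaches any prescribed accuracy. We ask how far its iteration number can be reduced. When its implicit step is solved exactly, the update is monotone, translation equivariant, anonymous, and odd. On a line with an odd number $N$ of agents, we prove that every time-invariant one-state network with these four properties needs $\Omega(N^3R/\epsilon)$ iterations to reduce the error from $R$ to $\epsilon\le R/2$. For $\epsilon\le1$, Lee's network attains this order. However, if either oddness or anonymity is dropped, then $O(N^2R/\epsilon)$ iterations suffice, without chattering. The anonymous construction couples the agents through a biased rounding of their relative states. On every tree with odd $N$, both new networks are optimal up to an absolute constant among monotone, translation-equivariant one-state networks, and they are faster than Lee's network with unit weights by a factor of order $N$.

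## I. Introduction

A few faulty sensors can move the mean of a set of measurements arbitrarily far, but not the median. This has motivated continuous-time networks whose agents agree on the median of their data [2], [3]. Lee [1] discretized the network of [2] by treating each agent's own state implicitly and the states of its neighbors explicitly. The result is time-invariant, uses a single state per agent, and may start anywhere. Its consensus is approximate, with an error controlled by a coupling gain. The iteration number is examined in [1] by simulation, and an analytical comparison with other methods is left open.

There is a simple reason to expect such networks to be slow. Under strong diffusive coupling, the agents follow the average of their vector fields, called the blended dynamics. For the median this is an average of $N$ signs, which may be as small as $1/N$. A majority of one agent then has to pull the whole network.

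In this paper, we show that this loss of a factor $N$ can be avoided, and that on the line it is the price of two symmetries. We study all time-invariant one-state networks that are monotone and translation equivariant, with no assumption on the form of the coupling. Such a network is *anonymous* if it distinguishes neither agents of equal degree nor neighbors, and *odd* if it treats up and down alike. On a line with odd $N$, for $\epsilon\le1$ and $R\ge2\epsilon$, the least worst-case number of iterations from error $R$ to error $\epsilon$ is as follows.

| Additional requirement | Optimal iteration number |
|---|---|
| none | $\Theta(N^2R/\epsilon)$ |
| anonymous | $\Theta(N^2R/\epsilon)$ |
| odd | $\Theta(N^2R/\epsilon)$ |
| anonymous and odd | $\Theta(N^3R/\epsilon)$ |

The median itself has both symmetries, but an optimal solver in this class cannot keep both. The first three rows extend to every tree with odd $N$, with $N^2$ replaced by an explicit parameter $H$ of the tree. The anonymous construction also works on every connected graph, with a bound that grows with the number of independent cycles.

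The closest earlier lower bound known to us is due to Olshevsky and Tsitsiklis [4]. By linearization, they show that differentiable one-state averaging algorithms need $\Omega(N^2\log(1/\epsilon))$ steps on a line, so smooth nonlinearities do not help there. Our lower bounds need no differentiability, and in our setting nonlinearity does help.

Coarse functions of relative states have been used for quantile problems before, for example the odd sign coupling of [5]. Orienting a tree has been used to accelerate majority computation in the different model of population protocols [6]. Median algorithms with auxiliary variables, such as [7], [8], can be faster than the networks studied here. They are outside the scope of our lower bounds, as are non-monotone updates.

Section II defines the class of networks. Section III gives the two constructions, and Section IV proves the lower bounds. Section V compares these results with the network of [1], and Section VI concludes.

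## II. Networks with one state per agent

Let $\mathcal N=\{1,\dots,N\}$, $N\ge3$, be the nodes of a simple, undirected, connected graph. We denote its edge set by $\mathcal E$, its neighbor sets by $\mathcal N_i$, its degrees by $d_i$, its diameter by $D$, and its Laplacian by $\mathcal L$. Inequalities and maxima of vectors are entrywise, and a scalar added to a vector is added to every entry.

Agent $i$ holds a datum $o_i\in\mathbb R$. The median set $\mathcal M_o$ consists of the middle datum if $N$ is odd, and it is the closed interval between the two middle data if $N$ is even. A *network* is a recursion
$$x_i[n+1]=F_i(o_i,X[n]),\qquad i\in\mathcal N,$$
where $F_i$ depends on $X=(x_1,\dots,x_N)\in\mathbb R^N$ only through $x_i$ and $x_j$, $j\in\mathcal N_i$. We abbreviate it as $X[n+1]=F(o,X[n])$. The network is

- *monotone* if each $F_i$ is nondecreasing in all its arguments;
- *translation equivariant* if $F_i(o_i+c,X+c)=F_i(o_i,X)+c$ for all $c\in\mathbb R$;
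- *anonymous* if agents of equal degree use the same function, and this function is symmetric in the neighbors' states;
- *odd* if $F_i(-o_i,-X)=-F_i(o_i,X)$.

We call a network *admissible* if it has the first two properties. As observed in [9], these imply
$$|F_i(o_i,X)-F_i(o_i',X')|\le\max\{|o_i-o_i'|,\|X-X'\|_\infty\}.\tag{1}$$
Indeed, if $c$ is the right-hand side, then $F_i(o_i,X)\le F_i(o_i'+c,X'+c)=F_i(o_i',X')+c$, and vice versa. So an admissible network never amplifies a perturbation of its data or initial state.

Let $0<\epsilon<R$ and let $T$ be a positive integer. A network is an *$(\epsilon,R,T)$-solver* if, for all $o\in\mathbb R^N$ and all initial states,
$$\max_i\operatorname{dist}(x_i[0],\mathcal M_o)\le R\ \Longrightarrow\ \max_i\operatorname{dist}(x_i[n],\mathcal M_o)\le\epsilon\quad\text{for all }n\ge T.$$
Outliers may be arbitrarily large. The functions $F_i$ may be tuned to the graph, to $\epsilon$, and to $R$.

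With unit weights, the Implicit-Explicit network of [1] is
$$(1+kd_i)x_i[n+1]=\xi_i[n]+s_i[n],\qquad \xi_i:=x_i+k\sum_{j\in\mathcal N_i}x_j,\tag{2}$$
where $k>0$ and $s_i[n]$ is the sign of $o_i-x_i[n+1]$. If the sign of zero may take any value in $[-1,1]$, the unique solution is
$$x_i[n+1]=\operatorname{med}\Big\{o_i,\ \frac{\xi_i[n]-1}{1+kd_i},\ \frac{\xi_i[n]+1}{1+kd_i}\Big\}.\tag{3}$$
This network is admissible, anonymous, and odd. The formula printed in [1] differs in that it sets $s_i=0$ whenever $|\xi_i-(1+kd_i)o_i|\le1$. That version is discontinuous, hence not admissible. Section V bounds the iteration number of both versions from below.

We need two graph parameters. For any connected graph, let
$$W:=\max\big\{\max_i z_i-\min_i z_i\ :\ z\in\mathbb R^N,\ |(\mathcal Lz)_i|\le d_i\text{ for all }i\big\}.$$
A tree is always rooted at a centroid $\rho$, that is, a node whose removal leaves components of size at most $N/2$. Let $p(i)$ be the parent of $i$ and $\mathcal A_i$ the subtree rooted at $i$. Let $\mathcal P_w$ be the set of nodes other than $\rho$ on the path from $w$ to $\rho$. Define
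$$H:=\max_{w\in\mathcal N}\sum_{i\in\mathcal P_w}|\mathcal A_i|.$$
For example, $H=1$ on a star, and $H=(N^2-1)/8$ on a line with odd $N$. The Appendix shows that
$$1\le W\le|\mathcal E|D,\qquad\text{and}\qquad W\le4H\ \text{ on a tree}.\tag{4}$$

All our upper bounds come from profiles that the network pushes at a guaranteed speed. Call $\sigma\in\{-1,1\}^N$ a *majority pattern* if exactly $\lfloor N/2\rfloor+1$ of its entries equal $1$. Then $\Sigma:=\sum_i\sigma_i\in\{1,2\}$.

**Lemma 1.** Let $F$ be admissible and $\lambda>0$. Suppose that for each majority pattern $\sigma$ there are $v\in[-\epsilon,0]^N$ and $u\in[0,\epsilon]^N$ such that
$$F(o,v)\ge v+\lambda\quad\text{whenever }o_i\ge0\text{ for all }i\text{ with }\sigma_i=1,\tag{5}$$
$$F(o,u)\le u-\lambda\quad\text{whenever }o_i\le0\text{ for all }i\text{ with }\sigma_i=1.\tag{6}$$
Then $F$ is an $(\epsilon,R,\lceil R/\lambda\rceil)$-solver for every $R>\epsilon$.

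*Proof.* Let $\mu=\min\mathcal M_o$. At least $\lfloor N/2\rfloor+1$ data are at least $\mu$, so we can choose $\sigma$ with $o_i\ge\mu$ whenever $\sigma_i=1$. Put $c_n=\min\{\mu,\mu-R+n\lambda\}$. Then $X[0]\ge v+c_0$. If $X[n]\ge v+c_n$, then
$$X[n+1]\ge F(o-c_n,v)+c_n\ge v+\lambda+c_n\ge v+c_{n+1}.$$
Hence $X[n]\ge\mu-\epsilon$ for $n\ge R/\lambda$. In the same way, (6) gives $X[n]\le\max\mathcal M_o+\epsilon$. ∎

If $F$ is odd, then (6) follows from (5) by taking $u=-v$.

## III. Distributed median solvers with staircase coupling

### A. An anonymous network

We keep the Implicit-Explicit structure of (2), but replace the linear coupling by a rounding with a bias. Fix a step $h>0$ and integers $K\ge1$ and $\chi\ge2$, and put $\beta=1/(2\chi)$. Let $\operatorname{sgn}^+(s)$ equal $1$ for $s\ge0$ and $-1$ for $s<0$. Define
$$B_i(y):=K\operatorname{sgn}^+(o_i-y)+\sum_{j\in\mathcal N_i}\Big\lfloor\frac{x_j-y}{h}+\beta\Big\rfloor .$$
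This function is nonincreasing and left-continuous, and it tends to $\mp\infty$ as $y\to\pm\infty$. Therefore
$$\Phi_i(o_i,X):=\max\{y:B_i(y)\ge0\}$$
is well defined. The proposed network is
$$x_i[n+1]=\tfrac12\big(x_i[n]+\Phi_i(o_i,X[n])\big).\tag{7}$$
Raising $o_i$ or any $x_j$ cannot lower $B_i$, and a common translation of $o_i$, $X$, and $y$ leaves $B_i$ unchanged. Thus $\Phi$ and (7) are admissible, and they are clearly anonymous.

To see what the bias does, take $\chi=2$. The two coupling terms of an edge, $\lfloor s/h+\frac14\rfloor$ and $\lfloor-s/h+\frac14\rfloor$, sum to $0$ if $s/h$ is an integer and to $-1$ if it is a half-integer. They no longer cancel in the sum over all agents, so the speed is not tied to the blended dynamics. The integer part of a relative state carries a vote count, while its fractional part carries the direction of motion.

For instance, consider three agents on a line with $h=K=1$ and $\chi=2$. For $o=(100,100,-100)$, the map $\Phi$ raises every entry of $(1,0,-1)$ by $1/4$. For $o=(100,-100,-100)$, it lowers every entry of $(2,\frac12,0)$ by $1/4$. The proof below finds profiles with this same speed on every tree, whatever its size.

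**Theorem 1.** On a connected graph, let $g=|\mathcal E|-N+1$. Suppose that $K\ge\max\{g,1\}$, that $\chi$ is at least the chromatic number, and that $h=\epsilon/(5KW)$. Then, for every $R>\epsilon$, the network (7) is an $(\epsilon,R,T)$-solver with
$$T=\lceil20\chi KWR/\epsilon\rceil,$$
and each of its trajectories converges to an equilibrium. On a tree, the choice $K=1$, $\chi=2$ gives $T\le\lceil160HR/\epsilon\rceil$. □

*Proof.* We use the following theorem of Baker and Norine [10, Theorem 1.9 and Lemma 4.3]:

> If $f\in\mathbb Z^N$ and $\sum_if_i\ge g$, then $f-\mathcal Lz\ge0$ for some $z\in\mathbb Z^N$.

Fix a majority pattern $\sigma$.

*The rising profile.* Since $K\Sigma\ge g$, there is $z\in\mathbb Z^N$ with $e:=K\sigma-\mathcal Lz\ge0$. The entries of $e$ sum to $K\Sigma\le2K$, so $|(\mathcal Lz)_i|\le3K\le3Kd_i$. Let $v$ be the translate of $hz$ with $\max_iv_i=-\beta h$. Then $v\ge-h(3KW+\beta)\ge-\epsilon$.

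Take $X=v$, data as in (5), and $y=v_i+\beta h\le0$. Then $\operatorname{sgn}^+(o_i-y)\ge\sigma_i$, and
$$B_i(y)\ge K\sigma_i+\sum_{j\in\mathcal N_i}(z_j-z_i)=e_i\ge0.$$
Therefore $\Phi(o,v)\ge v+\beta h$.

*The falling profile.* Choose a proper coloring $\kappa:\mathcal N\to\{0,\dots,\chi-1\}$, which is used only in the analysis. Let $\iota_i$ be the number of neighbors $j$ of $i$ with $\kappa_j<\kappa_i$. The vector $\iota-1$, which also plays a central role in [10], has sum $|\mathcal E|-N=g-1$. So $K\sigma+\iota-1$ has sum between $g$ and $3K-1$, and there is a new $z\in\mathbb Z^N$ with
$$e:=K\sigma+\iota-1+\mathcal Lz\ge0.$$
Since $0\le e_i\le3K-1$ and $0\le\iota_i\le d_i$, we have $1-K-d_i\le(\mathcal Lz)_i\le4K$. Thus $|(\mathcal Lz)_i|\le4Kd_i$. Let $u$ be the translate of $h(z+\kappa/\chi)$ with $\min_iu_i=\beta h$. Then $u\le h(4KW+1)\le\epsilon$.

Take $X=u$, data as in (6), and any $y>u_i-\beta h\ge0$. Then $\operatorname{sgn}^+(o_i-y)\le-\sigma_i$, and for $j\in\mathcal N_i$,
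$$\frac{u_j-y}{h}+\beta<z_j-z_i+\frac{\kappa_j-\kappa_i+1}{\chi}.$$
The floor of the left side is at most $z_j-z_i-1$ if $\kappa_j<\kappa_i$, and at most $z_j-z_i$ otherwise. Consequently,
$$B_i(y)\le-K\sigma_i-(\mathcal Lz)_i-\iota_i=-e_i-1<0.$$
Therefore $\Phi(o,u)\le u-\beta h$.

Lemma 1 now applies to (7) with $\lambda=\beta h/2=\epsilon/(20\chi KW)$. The bound for trees follows from (4).

*Convergence.* Every trajectory is bounded, because $R$ was arbitrary. By (1), the map $\Phi(o,\cdot)$ is nonexpansive in $\|\cdot\|_\infty$. Ishikawa [11] proved that if $\Phi$ is a nonexpansive self-map of a Banach space and the sequence $X[n+1]=(X[n]+\Phi(X[n]))/2$ is bounded, then $X[n]-\Phi(X[n])\to0$. Hence any accumulation point $X^*$ of the trajectory is an equilibrium. Since $\|X[n]-X^*\|_\infty$ is nonincreasing by (1), the trajectory converges to $X^*$. ∎

The proof is unchanged if $W$ is replaced by any upper bound for it. On a ring, for example, $K=1$ and $\chi=3$ give $T=O(N^2R/\epsilon)$, with all agents identical.

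### B. An odd network

On a tree, oddness can be kept if each agent knows which neighbor is its parent. Define
$$\tilde B_i(y):=\operatorname{sgn}(o_i-y)+\sum_{j:\,p(j)=i}\Big\lfloor\frac{x_j-y}{h}+\frac12\Big\rfloor+\Big(\Big\lfloor\frac{x_{p(i)}-y}{h}\Big\rfloor+\frac12\Big),$$
where the last term in parentheses is omitted for $i=\rho$. Let $\Psi_i(o_i,X)$ be the midpoint of $\sup\{y:\tilde B_i(y)>0\}$ and $\inf\{y:\tilde B_i(y)<0\}$, and consider
$$x_i[n+1]=\tfrac12\big(x_i[n]+\Psi_i(o_i,X[n])\big).\tag{8}$$
This network is admissible for the same reasons as (7). The functions $\lfloor s+\frac12\rfloor$ and $\lfloor s\rfloor+\frac12$ are odd away from their jumps, and the values at the jumps affect neither the supremum nor the infimum. Hence (8) is odd.

**Theorem 2.** On a tree, let $h=4\epsilon/(11H)$. Then (8) is an $(\epsilon,R,\lceil22HR/\epsilon\rceil)$-solver for every $R>\epsilon$, and each of its trajectories converges to an equilibrium. □

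*Proof.* For a majority pattern $\sigma$, put $\Sigma_i=\sum_{l\in\mathcal A_i}\sigma_l$. Define $v$ by
$$v_i-v_{p(i)}=h\big(\Sigma_i-\tfrac14\big)\quad(i\ne\rho),\qquad\max_iv_i=-h/4.$$
Since $|v_i-v_{p(i)}|\le\frac54h|\mathcal A_i|$, we have $v\ge-\frac52hH-\frac14h\ge-\epsilon$.

Take $X=v$, data as in (5), and any $y<v_i+h/4\le0$. The sign term of $\tilde B_i(y)$ is at least $\sigma_i$. The term of a child $j$ is at least $\Sigma_j$, and the parent term is at least $-\Sigma_i+\frac12$. Thus $\tilde B_i(y)\ge\frac12$ for $i\ne\rho$, and $\tilde B_\rho(y)\ge\Sigma\ge1$.

It follows that $\Psi(o,v)\ge v+h/4$, so Lemma 1 applies with $\lambda=h/8=\epsilon/(22H)$. Convergence follows as in Theorem 1. ∎

Every connected graph has a spanning tree of diameter at most $2D$, for which $H\le ND$. Once such a tree is selected, either network solves the problem in $O(NDR/\epsilon)$ iterations.

## IV. Lower bounds on the iteration number

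**Theorem 3.** Let $F$ be an admissible $(\epsilon,R,T)$-solver on a tree with $N=2m+1\ge3$ agents. Then
$$T\ge H\,\frac{R-\epsilon}{\epsilon}.\tag{9}$$
If, in addition, the tree is a line and $F$ is anonymous and odd, then
$$T\ge\binom{m+2}{3}\frac{R-\epsilon}{\epsilon}\ge\frac{N^3}{48}\,\frac{R-\epsilon}{\epsilon}.\tag{10}$$
□

The proof changes the data alternately on the two sides of an edge, so that the majority flips each time. A fast network must react to every flip by changing the relative state on that edge. All these changes turn out to have the same sign, so they accumulate into a steady-state error. The use of hybrid inputs follows the fooling-set method of communication complexity [12].

Throughout this section, $F$ is as in Theorem 3 and $\lambda:=(R-\epsilon)/T$. We first send the data to infinity, by setting
$$F_i^{\pm1}(X):=\lim_{r\to\pm\infty}F_i(r,X).$$
These monotone limits are finite. To see this, give agent $i$ the datum $r$ and all others the datum $0$, and start from $X[0]=0$. The median is $0$, so $X[T]$ and $X[T+1]$ lie in $[-\epsilon,\epsilon]^N$. Then (1) gives $|F_i(r,X)|\le\|X\|_\infty+2\epsilon$ for all $X$.

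For $\sigma\in\{-1,1\}^N$, let $F^\sigma=(F_i^{\sigma_i})_{i\in\mathcal N}$. This map is monotone, its $i$th component depends only on the states of $i$ and its neighbors, and $F^\sigma(X+c)=F^\sigma(X)+c$ for $c\in\mathbb R$.

**Lemma 2.** If $\sum_i\sigma_i=1$, there are $v\in\mathbb R^N$ and $a\in[-\epsilon,\epsilon]^N$ with
$$F^\sigma(v)\ge v+\lambda,\qquad F^\sigma(a)\ge a.$$
If $\sum_i\sigma_i=-1$, there are $u\in\mathbb R^N$ and $b\in[-\epsilon,\epsilon]^N$ with
$$F^\sigma(u)\le u-\lambda,\qquad F^\sigma(b)\le b.$$

*Proof.* Let $\sum_i\sigma_i=1$, and pick $l$ with $\sigma_l=1$. For $r>0$, the data $o^r_l=0$ and $o^r_i=r\sigma_i$, $i\ne l$, have median $0$. The pointwise limit $G:=\lim_{r\to\infty}F(o^r,\cdot)$ is monotone and nonexpansive, and $G\le F^\sigma$. By (1), each iterate of $F(o^r,\cdot)$ converges to the corresponding iterate of $G$. Hence
$$G^n(X)\in[-\epsilon,\epsilon]^N\qquad\text{for }\|X\|_\infty\le R\text{ and }n\ge T.$$

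Put $Y_n=(F^\sigma)^n(0)$. Starting from the vector with all entries $-R$ and using $G\le F^\sigma$, we get $Y_T-R\ge-\epsilon$. That is, $Y_T-T\lambda\ge0=Y_0$. Following a standard construction for monotone homogeneous maps (see [13]), set $v=\max_{0\le n<T}(Y_n-n\lambda)$. Then
$$F^\sigma(v)\ge\max_{0\le n<T}(Y_{n+1}-n\lambda)=\lambda+\max_{1\le n\le T}(Y_n-n\lambda)\ge\lambda+v.$$

Next, let $a^n=\sup_{t\ge n}G^t(0)$ and $a=\lim_na^n\in[-\epsilon,\epsilon]^N$. Monotonicity gives $G(a^n)\ge a^{n+1}$, and continuity gives $F^\sigma(a)\ge G(a)\ge a$.

The second claim is the first one applied to $-F(-o,-X)$, which is also an admissible $(\epsilon,R,T)$-solver. ∎

**Lemma 3.** Let $\{i,j\}$, with $i\in\mathcal S$, be the only edge leaving a set $\mathcal S\subset\mathcal N$. Let the patterns $\sigma$ and $\tau$ agree on $\mathcal S$. If $F^\sigma(v)\ge v+\alpha$ and $F^\tau(u)\le u-\alpha'$ with $\alpha+\alpha'>0$, then
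$$u_i-u_j\ge v_i-v_j+\alpha+\alpha'.$$

*Proof.* Let $M$ be the maximum of $v_l-u_l$ over $l\in\mathcal S\cup\{j\}$. For $l\in\mathcal S$,
$$v_l+\alpha\le F^\sigma_l(v)\le F^\tau_l(u)+M\le u_l-\alpha'+M.$$
So the maximum is not attained in $\mathcal S$, and $M=v_j-u_j$. Now take $l=i$. ∎

*Proof of Theorem 3.* Let $w$ attain the maximum in the definition of $H$. Let $\mathcal C$ be the component containing $w$ after $\rho$ is removed, so that $|\mathcal C|\le m$. Choose a pattern with sum $1$ that equals $-1$ on $\mathcal C$, and take its vector $a$ from Lemma 2. Choose a pattern with sum $-1$ that equals $1$ on $\mathcal C$, and take its vector $b$. Writing $\delta_i(X)=x_i-x_{p(i)}$, we have
$$\sum_{i\in\mathcal P_w}\big(\delta_i(b)-\delta_i(a)\big)=(b_w-b_\rho)-(a_w-a_\rho)\le4\epsilon.\tag{11}$$

*Proof of (9).* Fix $i\in\mathcal P_w$. Put $\mathcal A=\mathcal A_i\subseteq\mathcal C$, $q=|\mathcal A|$, and $\mathcal B=\mathcal N\setminus\mathcal A$, and order both sets. For $t=1,\dots,q$, define two patterns by their positive entries:

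- $\tau^t$ is positive on the first $t-1$ agents of $\mathcal A$ and the first $m+1-t$ agents of $\mathcal B$;
- $\sigma^t$ is positive on the first $t$ agents of $\mathcal A$ and the first $m+1-t$ agents of $\mathcal B$.

Their sums are $-1$ and $1$, respectively. Lemma 2 gives $u^t$ and $v^t$ with $F^{\tau^t}(u^t)\le u^t-\lambda$ and $F^{\sigma^t}(v^t)\ge v^t+\lambda$.

On $\mathcal A$, the pattern of $a$ agrees with $\tau^1$, the pattern $\sigma^t$ agrees with $\tau^{t+1}$ for $t<q$, and $\sigma^q$ agrees with the pattern of $b$. Lemma 3 with $\mathcal S=\mathcal A$ yields
$$\delta_i(u^1)\ge\delta_i(a)+\lambda,\qquad\delta_i(u^{t+1})\ge\delta_i(v^t)+2\lambda,\qquad\delta_i(b)\ge\delta_i(v^q)+\lambda.\tag{12}$$
On $\mathcal B$, the patterns $\sigma^t$ and $\tau^t$ agree. In Lemma 3 with $\mathcal S=\mathcal B$, the two ends of the edge exchange roles, so
$$\delta_i(v^t)\ge\delta_i(u^t)+2\lambda.\tag{13}$$
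Chaining (12) and (13) gives $\delta_i(b)-\delta_i(a)\ge4\lambda|\mathcal A_i|$. By (11), $\lambda H\le\epsilon$, which is (9).

*Proof of (10).* Number the agents along the line, and take $w=1$, $\rho=m+1$, and $\mathcal C=\{1,\dots,m\}$. Write $\delta_l(X)=x_l-x_{l+1}$ for all $l<N$. On $\mathcal C$ this agrees with the earlier notation.

Let $\gamma^{\pm1}(s,s')$ be the increment $F_l^{\pm1}(X)-x_l$ of an interior agent whose neighbors are at $x_l+s$ and $x_l+s'$. By anonymity, it does not depend on $l$ and is symmetric in $s,s'$. By oddness, $\gamma^{-1}(s,s')=-\gamma^{1}(-s,-s')$. It is nondecreasing and, by (1), 1-Lipschitz in each argument.

Suppose that $F^\sigma(v)\ge v+\lambda$, and that two interior agents $l$ and $l+1$ have opposite signs. Their two inequalities, with the second rewritten through both symmetries, read
$$\gamma^{\sigma_l}\big(\delta_{l-1}(v),-\delta_l(v)\big)\ge\lambda,\qquad\gamma^{\sigma_l}\big(\delta_{l+1}(v),-\delta_l(v)\big)\le-\lambda.$$
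Monotonicity and the Lipschitz bound then give
$$\delta_{l-1}(v)\ge\delta_{l+1}(v)+2\lambda.\tag{14}$$
If instead $F^\tau(u)\le u-\lambda$ and $\tau_l=-\tau_{l+1}$, then $F^{-\tau}(-u)\ge-u+\lambda$, and (14) gives
$$\delta_{l+1}(u)\ge\delta_{l-1}(u)+2\lambda.\tag{15}$$

Now fix $q\in\{1,\dots,m\}$ and put $\ell=m-q$. Split the line into $\mathcal A=\{1,\dots,q\}$, a middle block of $2\ell$ agents, and the set $\mathcal B$ of the last $q+1$ agents. Define $\tau^t$ and $\sigma^t$ on $\mathcal A$ as before. Let both alternate in sign on the middle block, and let both be positive on exactly the first $q+1-t$ agents of $\mathcal B$. Their sums are again $-1$ and $1$, and the corresponding vectors $u^t,v^t$ satisfy (12) with $i=q$.

Apply (14) to the $\ell$ consecutive pairs of the middle block, then Lemma 3 with $\mathcal S=\mathcal B$, and then (15) to the same pairs. This strengthens (13) to
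$$\begin{aligned}\delta_q(v^t)&\ge\delta_{q+2\ell}(v^t)+2\ell\lambda\\&\ge\delta_{q+2\ell}(u^t)+(2\ell+2)\lambda\\&\ge\delta_q(u^t)+(4\ell+2)\lambda.\end{aligned}$$
Together with (12), we obtain $\delta_q(b)-\delta_q(a)\ge4\lambda q(m-q+1)$. Since
$$\sum_{q=1}^mq(m-q+1)=\binom{m+2}{3}=\frac{(N^2-1)(N+3)}{48}\ge\frac{N^3}{48},$$
inequality (11) gives (10). ∎

## V. Comparison with linear coupling

It remains to determine the iteration number of the network of [1]. The convergence proof there uses that the normalized Laplacian has all its eigenvalues below $2$. This fails on bipartite graphs, and so on trees, and we therefore give a separate argument.

**Proposition 1.** Consider a tree.

(a) If $\epsilon\le1$ and $k=4W/\epsilon$, then (3) is an $(\epsilon,R,\lceil33NHR/\epsilon\rceil)$-solver for every $R>\epsilon$.

(b) Let $N$ be odd and $k>0$. If either (3) or the version printed in [1], with unit weights, is an $(\epsilon,R,T)$-solver, then $T\ge(N-1)H(R-\epsilon)/\epsilon$. □

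*Proof.* Put $\Gamma=\sum_i(1+kd_i)=N+2k(N-1)$.

(a) For a majority pattern $\sigma$, solve
$$k(\mathcal Lv)_i=\sigma_i-(1+kd_i)\Sigma/\Gamma,\qquad\max_iv_i=-\Sigma/\Gamma.$$
This is possible because the right-hand sides of the first equation sum to zero. They are at most $3$ in absolute value, and $\Sigma/\Gamma\le1/k$, so $v\ge-4W/k=-\epsilon$.

At $X=v$ we have $(\xi_i+\sigma_i)/(1+kd_i)=v_i+\Sigma/\Gamma\le0$. By (3), condition (5) holds with $\lambda=1/\Gamma$. Since $\Gamma\le33NH/\epsilon$ by (4), Lemma 1 proves the claim.

(b) Both versions satisfy
$$(1+kd_i)(x_i[n+1]-x_i[n])=-k(\mathcal LX[n])_i+s_i[n],\qquad|s_i[n]|\le1.\tag{16}$$
Take $m$, $w$, and $\mathcal C$ as in the proof of Theorem 3, and let $r>R+T+1$. Give the root the datum $0$. Give the datum $r$ to $m$ agents including all of $\mathcal C$, and $-r$ to the other $m$ agents. Start every agent at $-R$.

By (2), $\|X[n]\|_\infty\le R+n$, and by assumption $\|X[n]\|_\infty\le\epsilon$ for $n\ge T$. Hence $s_i[n]=\operatorname{sgn}(o_i)$ for all $n$ and all $i\ne\rho$.

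For $i\in\mathcal P_w$, sum (16) over $\mathcal A_i$ and average over time. Since the trajectory is bounded, the time average of $x_i-x_{p(i)}$ is $|\mathcal A_i|/k$. Summing along the path gives $H/k\le2\epsilon$.

Summing (16) over all agents shows that $\sum_i(1+kd_i)x_i$ grows by at most $1$ per step. Therefore
$$T\ge\Gamma(R-\epsilon)\ge2k(N-1)(R-\epsilon)\ge(N-1)H(R-\epsilon)/\epsilon.\qquad∎$$

On every tree with odd $N$, the bound in (b) is exactly $N-1$ times the bound (9). For $R\ge2\epsilon$, Theorems 1 and 2 attain (9) up to an absolute constant. On the line, part (a) matches (10). This establishes the table in the Introduction.

Unequal edge weights, which [1] also allows, do not close the gap on the line. If the edge $\{q,q+1\}$ has weight $\alpha_q>0$, the proof of (b) gives
$$\sum_{q=1}^m\frac{q}{k\alpha_q}\le2\epsilon,\qquad T\ge2(R-\epsilon)\sum_{q=1}^mk\alpha_q.$$
By the Cauchy–Schwarz inequality, $T\ge\big(\sum_{q=1}^m\sqrt q\big)^2(R-\epsilon)/\epsilon\ge\frac49m^3(R-\epsilon)/\epsilon$.

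## VI. Conclusion

For $R\ge2\epsilon$, the optimal iteration number of a monotone, translation-equivariant median solver with one state per agent is $\Theta(HR/\epsilon)$ on every tree with an odd number of agents. On the line, requiring both anonymity and oddness costs a further factor of order $N$, and Lee's network has the optimal order under that requirement. A bias in a rounding coupling removes this factor, while keeping anonymity, freedom from initialization, and the absence of chattering.

The constants in the upper bounds have not been optimized, so the guaranteed gain appears only for large $N$. We have proved no lower bound for graphs with cycles. In particular, it is open whether an anonymous admissible network can achieve $O(NDR/\epsilon)$ on every connected graph without a preselected spanning tree.

## References

[1] J. G. Lee, "Networks obtained by Implicit-Explicit Method: Discrete-time distributed median solver," arXiv:2106.09899, 2021.

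[2] J. G. Lee, J. Kim, and H. Shim, "Fully distributed resilient state estimation based on distributed median solver," *IEEE Trans. Automat. Control*, vol. 65, 2020.

[3] M. Franceschelli, A. Giua, and A. Pisano, "Finite-time consensus on the median value with robustness properties," *IEEE Trans. Automat. Control*, vol. 62, 2017.

[4] A. Olshevsky and J. N. Tsitsiklis, "A lower bound for distributed averaging algorithms," arXiv:1003.5941, 2010.

[5] J. Zhang, K. You, and T. Başar, "Distributed discrete-time optimization in multi-agent networks using only sign of relative state," arXiv:1709.08360, 2017.

[6] J. Rybicki, J. Solnerzik, and R. Vacus, "Near-optimal population protocols on bounded-degree trees," arXiv:2602.16222, 2026.

[7] A. Olshevsky, "Fast algorithms for distributed optimization and hypothesis testing: A tutorial," arXiv:1609.03961, 2016.

[8] D. Deplano, N. Bastianello, M. Franceschelli, and K. H. Johansson, "A unified approach to solve the dynamic consensus on the average, maximum, and median values with linear convergence," in *Proc. IEEE Conf. Decision and Control*, 2023.

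[9] M. G. Crandall and L. Tartar, "Some relations between nonexpansive and order preserving mappings," *Proc. Amer. Math. Soc.*, vol. 78, 1980.

[10] M. Baker and S. Norine, "Riemann–Roch and Abel–Jacobi theory on a finite graph," *Adv. Math.*, vol. 215, 2007.

[11] S. Ishikawa, "Fixed points and iteration of a nonexpansive mapping in a Banach space," *Proc. Amer. Math. Soc.*, vol. 59, 1976.

[12] E. Kushilevitz and N. Nisan, *Communication Complexity*. Cambridge University Press, 1997.

[13] S. Gaubert and J. Gunawardena, "The Perron–Frobenius theorem for homogeneous, monotone functions," *Trans. Amer. Math. Soc.*, vol. 356, 2004.

## Appendix: Estimates of $W$ in (4)

The indicator vector of a single node satisfies $|(\mathcal Lz)_i|\le d_i$ for all $i$. Hence $W\ge1$.

Now let $z$ be any vector satisfying these constraints. For an edge $\{i,j\}$ with $z_i>z_j$, put $\mathcal S=\{l:z_l\ge z_i\}$. The sum of $\mathcal Lz$ over $\mathcal S$ equals the sum of the differences of $z$ across the edges leaving $\mathcal S$, and all these differences are positive. Since the entries of $\mathcal Lz$ sum to zero,
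$$z_i-z_j\le\sum_{l\in\mathcal S}(\mathcal Lz)_l\le\frac12\sum_{l\in\mathcal N}|(\mathcal Lz)_l|\le|\mathcal E|.$$
Summing along a shortest path gives $W\le|\mathcal E|D$.

On a tree, for $i\ne\rho$,
$$|z_i-z_{p(i)}|=\Big|\sum_{l\in\mathcal A_i}(\mathcal Lz)_l\Big|\le\sum_{l\in\mathcal A_i}d_l=2|\mathcal A_i|-1.$$
Thus $|z_w-z_\rho|\le2H$ for every $w$, and $W\le4H$.
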